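\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\bff}{\mathbf f}
\newcommand{\bfF}{\mathbf F}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfb}{\mathbf b}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Lip}{Lip}

\title{A short proof of convergence for continuous-time dropout\\
as a random batch method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

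\begin{abstract}
We revisit the convergence of continuous-time dropout, in which an additive
vector field is replaced by an unbiased random partial sum, redrawn every $h$
units of time. \'Alvarez-L\'opez and Hern\'andez proved that the mean-square
trajectory error is $\mathcal O(h)$, uniformly on a bounded time interval. We
derive their theorem, under the same hypotheses, from Pythagoras' theorem and
one application of Gr\"onwall's inequality. As in classical averaging, the
noise is evaluated only along the deterministic trajectory. The proof needs no
a priori bound on the random trajectory, no freezing of the state and no
maximal inequality. Its constant is linear in the integrated field variance,
is at most one quarter of the original constant, and is attained in an
example. Pairwise independence of the batches suffices. Short proofs of the
density and training estimates follow.
\end{abstract}

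\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When a vector field $\bfF$ is a sum of many components, as in a wide neural
ODE, one can save evaluations by keeping a random batch of them and redrawing
the batch every $h$ units of time. \'Alvarez-L\'opez and Hern\'andez \cite{AH}
analyze this procedure as a continuous-time form of dropout. Their main
theorem \cite[Theorem~3.1]{AH} bounds the mean-square distance between the
full trajectory $\bfx$ and the random trajectory $\hat\bfx$ by a constant times
$h$. Their results on transport, training and computational cost all rest on
it. How much of the structure of the random dynamics does this bound use?

The proof in \cite{AH} differentiates the squared error. This pairs the
batching noise with $\hat\bfx_t$, which depends on the current batch, and most
of the proof is spent on that correlation. One bounds the random trajectory
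and its speed by Gr\"onwall's inequality, inserts the state at the last
switching time, and splits the derivative into three terms. The first is
cancelled using independence from the past, the second is controlled by the
speed bound, and the third by another use of Gr\"onwall's inequality.

The correlation never appears if the error is integrated instead. With
$\hat\bfF$ the random field,
\begin{equation}\label{eq:identity}
\hat\bfx_t-\bfx_t
=\int_0^t\bigl[\hat\bfF_s(\bfx_s)-\bfF_s(\bfx_s)\bigr]\diff s
+\int_0^t\bigl[\hat\bfF_s(\hat\bfx_s)-\hat\bfF_s(\bfx_s)\bigr]\diff s .
\end{equation}
The first integral does not involve $\hat\bfx$. It is a sum of orthogonal
random vectors, one for each switching interval, so its root-mean-square size
is $\mathcal O(\sqrt h)$. The second is absorbed by Gr\"onwall's inequality,
because $\hat\bfF_s$ is Lipschitz. These two observations are the whole proof.

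\subsection{Contributions}

\begin{enumerate}
\item \textbf{A two-step proof of trajectory convergence.}
We prove \cite[Theorem~3.1]{AH} for every sampling law, every bounded
measurable control and every number of switching intervals
(Theorem~\ref{th:main}). The explicit constant of \cite{AH}, the quadratic
growth in the initial datum and the uniformity in the control are all
recovered (Corollary~\ref{cor:constant}). No result of \cite{AH} is used.

\item \textbf{A smaller constant under a weaker hypothesis.}
The same proof lowers the exponential factor from $e^{3LT}$ to $e^{2LT}$, where
$L$ is the Lipschitz bound for the random field. It also makes the constant
linear in the integrated variance, and it requires only pairwise independent
batches.

\item \textbf{Transport and training.}
We deduce the other two theorems of \cite{AH}. The density estimate is the
trajectory estimate in one more dimension, and the weak error of the objective
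is obtained without an adjoint equation.
\end{enumerate}

\subsection{Related work}

\paragraph{Random batch methods.}
These methods originate in the work of Jin, Li and Liu \cite{JLL} on particle
systems, and Veldman and Zuazua \cite{VZ} developed them for linear-quadratic
control. The energy argument described above is the only earlier proof of
\cite[Theorem~3.1]{AH} that we know. A bound of the same form, a speed times
the square root of an integrated variance, was obtained for convex gradient
flows by Dom\'inguez Corella and Hern\'andez \cite[Theorem~3.7]{DH}. The
orthogonality computation below is standard, and \cite{AH} itself uses it for
a divergence term in the proof of its density estimate.

\paragraph{Averaging and randomized integrators.}
The decomposition \eqref{eq:identity} is not ours. Measuring a fast
perturbation along the averaged trajectory is the classical device of
stochastic averaging; see Khasminskii \cite{Kh} and Freidlin and Wentzell
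\cite[Chapter~2, Theorem~1.3, and Chapter~7]{FW}. The closest quantitative
argument that we know is that of Kruse and Wu \cite[Theorems~3.1 and~4.3]{KW}
for the randomized Euler scheme. They control the maximum of the error over
the time grid by means of the Burkholder--Davis--Gundy inequality. For the
theorem considered here, one can take the mean-square norm at a fixed time
\emph{before} applying Gr\"onwall's inequality, and martingales are then not
needed either. What we add is the observation that this reduced form of the
averaging argument proves the full theorem of \cite{AH}, with the improvements
listed above.

\subsection{Roadmap}

Section~\ref{sec:formulation} recalls the two models, and
Section~\ref{sec:results} states the estimates. Section~\ref{sec:design}
discusses the sharpness of the constant and the choice of schedules, and
Section~\ref{sec:conclusions} the scope of the method.
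Appendix~\ref{sec:proofs} contains the proofs.

\subsection{Notation}

We write $[n]$ for $\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and
$\Lip$ for the Lipschitz constant. Time appears as a subscript. The
root-mean-square norm of a random vector $\bfy$ is
$\|\bfy\|_\omega\coloneqq(\E\|\bfy\|^2)^{1/2}$.

\section{Formulation}\label{sec:formulation}

The setting is that of \cite[Section~2]{AH}.

\subsection{Full model}

Let $T>0$ and let $\Theta=\prod_{i\in[p]}\Theta_i$ be a product of closed
subsets of Euclidean spaces. Each \emph{neuron}
$\bff_i\colon\R^d\times\Theta_i\to\R^d$ is continuous, and is globally
Lipschitz in its first variable, uniformly over compact subsets of $\Theta_i$.
Given a control $\vartheta\in L^\infty(0,T;\Theta)$, put
$\bff_{i,t}\coloneqq\bff_i(\cdot,\vartheta_{i,t})$. The full trajectory starts
at $\bfx_0\in\R^d$ and solves
\begin{equation}\tag{$\mathsf{FM}$}\label{eq:FM}
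\dot\bfx_t=\bfF_t(\bfx_t),\qquad \bfF_t\coloneqq\sum_{i\in[p]}\bff_{i,t}.
\end{equation}
The hypotheses make the two constants
\begin{equation}\label{eq:constants}
\lambda\coloneqq\sum_{i\in[p]}\esssup_{t\in(0,T)}\Lip(\bff_{i,t}),
\qquad
\kappa\coloneqq\sum_{i\in[p]}\esssup_{t\in(0,T)}\|\bff_{i,t}(0)\|
\end{equation}
finite, and bounded over all controls with values in a given compact set. For
a.e.\ $t$,
\begin{equation}\label{eq:growth}
\sum_{i\in[p]}\|\bff_{i,t}(\bfx)\|\le\lambda\|\bfx\|+\kappa
\qquad\text{for all }\bfx\in\R^d.
\end{equation}

\subsection{Random model}

Let the batches $\mathcal B_1,\dots,\mathcal B_{n_b}\subseteq[p]$ cover $[p]$,
and let the random index $\omega$ take each value $j\in[n_b]$ with probability
$q_j>0$. Set $\pi_i\coloneqq\mathbb P(i\in\mathcal B_\omega)$ and
$\pi_{\min}\coloneqq\min_i\pi_i>0$. For an integer $n_s\ge1$, let
$h\coloneqq T/n_s$ and $t_k\coloneqq kh$, and draw a \emph{schedule}
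$\omega_1,\dots,\omega_{n_s}$ of independent copies of $\omega$. The random
trajectory starts at $\hat\bfx_0=\bfx_0$ and solves
\begin{equation}\tag{$\mathsf{RM}$}\label{eq:RM}
\dot{\hat\bfx}_t=\hat\bfF_t(\hat\bfx_t),\qquad
\hat\bfF_t\coloneqq\sum_{i\in\mathcal B_{\omega_k}}\frac{\bff_{i,t}}{\pi_i}
\quad\text{for }t\in[t_{k-1},t_k).
\end{equation}
Directly from the definitions, for a.e.\ $t$ and every fixed $\bfx\in\R^d$,
\begin{equation}\label{eq:facts}
\E\,\hat\bfF_t(\bfx)=\bfF_t(\bfx),
\qquad
\Lip(\hat\bfF_t)\le L\coloneqq\frac{\lambda}{\pi_{\min}}.
\end{equation}

Both fields are measurable in time, uniformly Lipschitz in space and bounded
at the origin. Hence each model has a unique absolutely continuous solution on
$[0,T]$, by Carath\'eodory's theorem \cite[Chapter~I]{Hale}. There are finitely
many schedules, so every expectation below is a finite sum and commutes with
time integrals.

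\section{Main results}\label{sec:results}

\subsection{Trajectory-level}\label{ss:trajectory}

The variance of the random field along the full trajectory is
\[
\Lambda_t\coloneqq\E\bigl\|\hat\bfF_t(\bfx_t)-\bfF_t(\bfx_t)\bigr\|^2 .
\]
It does not depend on $h$, and it is essentially bounded by \eqref{eq:growth}
and the continuity of $\bfx$.

\begin{theorem}\label{th:main}
For every $\bfx_0\in\R^d$, $\vartheta\in L^\infty(0,T;\Theta)$ and $n_s\ge1$,
\begin{equation}\label{eq:main}
\max_{t\in[0,T]}\E\|\hat\bfx_t-\bfx_t\|^2\le\mathsf S_\star\,h,
\qquad\text{where}\quad
\mathsf S_\star\coloneqq e^{2LT}\|\Lambda\|_{L^1(0,T)}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~3.1]{AH}, which asserts the bound with some finite
constant independent of $h$. The value given in \cite[Section~4.1]{AH} is
\[
\mathsf S\coloneqq
2\sqrt T\,\bigl(\lambda\|\bfx_0\|+\kappa\bigr)\,
\frac{e^{3LT}}{\pi_{\min}}\,\|\Lambda\|_{L^1(0,T)}^{1/2}.
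\]
The next statement recovers this value, together with the growth and
uniformity properties that accompany the theorem in \cite{AH}.

\begin{corollary}\label{cor:constant}
One has $\mathsf S_\star\le\mathsf S/4$ and
\begin{equation}\label{eq:quadratic}
\mathsf S_\star\le
\frac{Te^{4LT}}{4\pi_{\min}^2}\bigl(\lambda\|\bfx_0\|+\kappa\bigr)^2 .
\end{equation}
In particular, for each compact $\mathsf K\subset\Theta$ there is a constant
$C_{\mathsf K}$ such that $\mathsf S_\star\le C_{\mathsf K}(1+\|\bfx_0\|^2)$ for
all $\bfx_0\in\R^d$ and all $\vartheta\in L^\infty(0,T;\mathsf K)$.
\end{corollary}

\begin{remark}\label{rem:scope}
The proofs of these two statements apply verbatim to any neurons $\bff_{i,t}$
that are measurable in $t$ and have finite constants \eqref{eq:constants}. The
switching intervals may have different lengths, each at most $h$, and the
$\omega_k$ need only be pairwise independent.
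\end{remark}

\subsection{Distribution-level}\label{ss:distribution}

The two applications use condition (A2) of \cite{AH}.

\begin{assumption}\label{ass:smooth}
Each $\nabla_{\bfx}\bff_i$ exists and is globally Lipschitz in $\bfx$,
uniformly over compact subsets of $\Theta_i$.
\end{assumption}

Let $\rho_{\rm B}$ be a Lipschitz probability density on $\R^d$. Denote by
$\rho_t$ and $\hat\rho_t$ the continuous densities of its images under the
flows of \eqref{eq:FM} and \eqref{eq:RM}, that is, the solutions of the two
continuity equations.

\begin{corollary}[{\cite[Theorem~3.5]{AH}}]\label{cor:density}
Under Assumption~\ref{ass:smooth}, there is a constant $C$, independent of $h$,
$t\in[0,T]$ and $\bfx\in\R^d$, such that
\[
\E|\hat\rho_t(\bfx)-\rho_t(\bfx)|^2\le C\bigl(1+\|\bfx\|^2\bigr)h .
\]
\end{corollary}

\subsection{Training consistency}\label{ss:training}

Let $\mathcal U=L^\infty(0,T;\mathsf K)$ with $\mathsf K\subset\Theta$ compact,
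and let $\bfx_{m,t}$, $m\in[n_d]$, be the full trajectories issued from $n_d$
fixed inputs. For $\alpha,\beta\ge0$ and losses
$g_m,\ell_m\in C^{1,1}_{\rm loc}(\R^d)$, set
\[
J(\vartheta)\coloneqq\frac\alpha2\|\vartheta\|_{L^2(0,T)}^2
+\sum_{m\in[n_d]}\Bigl(g_m(\bfx_{m,T})
+\beta\int_0^T\ell_m(\bfx_{m,t})\diff t\Bigr).
\]
Define $\hat J_h(\vartheta)$ by the same formula with the random trajectories.

\begin{corollary}[{\cite[Theorem~3.7]{AH}}]\label{cor:training}
There is a constant $C$, independent of $h$ and of $\vartheta\in\mathcal U$,
such that $\E|\hat J_h(\vartheta)-J(\vartheta)|^2\le Ch$. Under
Assumption~\ref{ass:smooth}, one also has
$|\E\hat J_h(\vartheta)-J(\vartheta)|\le Ch$.
\end{corollary}

\section{Design}\label{sec:design}

\subsection{Sharpness of the error constant}

Take $d=1$, $x_0=0$ and the two neurons $f_1(x)=1+\lambda x$ and $f_2(x)=-1$.
Let the batch be $\{1\}$ or $\{2\}$ with equal probability. Then $x_t=0$ and
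$L=2\lambda$, the random field is $2+Lx$ or $-2$, and $\Lambda_t=4$.

If $\lambda=0$, then $\hat x_T$ is a sum of $n_s$ independent symmetric steps
$\pm2h$. Thus $\E\hat x_T^2=4Th$, and \eqref{eq:main} is an equality for every
$n_s$. If $\lambda>0$ and $n_s=1$, then $\hat x_T=2(e^{LT}-1)/L$ with
probability $1/2$, so
\[
\frac{\E\hat x_T^2}{h\,\|\Lambda\|_{L^1(0,T)}}
\ge\frac12\Bigl(\frac{e^{LT}-1}{LT}\Bigr)^2 .
\]
Letting $L\to\infty$ shows that the factor $e^{2LT}$ in Theorem~\ref{th:main}
cannot be replaced by $Ce^{cLT}$ with absolute constants $C$ and $c<2$. This
concerns bounds valid for all $n_s\ge1$, and says nothing about the best
constant in the limit $h\to0$.

\subsection{Schedules from two random numbers}

By Remark~\ref{rem:scope}, one may use the following classical construction of
pairwise independent variables (cf.\ \cite{Joffe}). Divide $[0,1)$ into
intervals of lengths $q_1,\dots,q_{n_b}$, draw $U$ and $V$ independently and
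uniformly from $[0,1)$, and let $\omega_k$ be the index of the interval
containing $U+kV \bmod 1$. For $k\ne l$, the map $(U,V)\mapsto(U+kV,U+lV)$ is a
surjective endomorphism of the torus, so it preserves the uniform measure.
Hence the $\omega_k$ are pairwise independent copies of $\omega$, and
\eqref{eq:main} holds with the same constant. The argument of \cite{AH} does
not cover such schedules, since it uses the independence of $\omega_k$ from
the entire past.

\section{Conclusions and discussion}\label{sec:conclusions}

Mean-square convergence of continuous-time dropout follows from two facts. The
noise along the full trajectory has orthogonal increments over the switching
intervals, and the random field is Lipschitz.

\subsection*{Discussion and limitations}

\noindent\textbf{1. Monotone fields.}
Our proof uses the two-sided Lipschitz bound assumed in \cite{AH}. For fields
that are only monotone, as in \cite{DH}, it does not replace the energy
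argument.

\medskip
\noindent\textbf{2. The weak error.}
The second estimate of Corollary~\ref{cor:training} still freezes the state at
the last switching time, as \cite{AH} does. We claim it only for mutually
independent batches.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection*{Preliminaries}

\begin{lemma}[Gr\"onwall]\label{lem:gronwall}
Let $a,b\ge0$. If $u$ is continuous and $u_t\le a+b\int_0^tu_s\diff s$ on
$[0,T]$, then $u_t\le ae^{bt}$ on $[0,T]$.
\end{lemma}

\begin{proof}
The function $e^{-bt}\bigl(a+b\int_0^tu_s\diff s\bigr)$ starts at $a$ and has
nonpositive derivative.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:trajectory}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $t\in[0,T]$. Put
$\delta_s\coloneqq\hat\bfF_s(\bfx_s)-\bfF_s(\bfx_s)$ and
$I_k\coloneqq[t_{k-1},t_k)\cap[0,t]$. Since $\bfx$ is deterministic,
$\int_{I_k}\delta_s\diff s$ is a function of $\omega_k$ alone, and it has mean
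zero by \eqref{eq:facts}. These integrals are therefore pairwise orthogonal
for $\|\cdot\|_\omega$. By Pythagoras' theorem and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:noise}
\Bigl\|\int_0^t\delta_s\diff s\Bigr\|_\omega^2
=\sum_k\E\Bigl\|\int_{I_k}\delta_s\diff s\Bigr\|^2
\le\sum_k h\int_{I_k}\E\|\delta_s\|^2\diff s
\le h\,\|\Lambda\|_{L^1(0,T)} .
\end{equation}
Subtracting the integral forms of \eqref{eq:RM} and \eqref{eq:FM} gives
\eqref{eq:identity}. Take the norm $\|\cdot\|_\omega$ there. The triangle
inequality, \eqref{eq:noise} and $\Lip(\hat\bfF_s)\le L$ yield
\[
\|\hat\bfx_t-\bfx_t\|_\omega
\le\bigl(h\,\|\Lambda\|_{L^1(0,T)}\bigr)^{1/2}
+L\int_0^t\|\hat\bfx_s-\bfx_s\|_\omega\diff s .
\]
Apply Lemma~\ref{lem:gronwall} and square.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Let $v_t\coloneqq\lambda\|\bfx_t\|+\kappa$. By \eqref{eq:growth},
$v_t\le v_0+\lambda\int_0^tv_s\diff s$, so
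$v_t\le e^{\lambda t}v_0\le e^{LT}v_0$. An indicator has standard deviation at
most $1/2$. Hence, for a.e.\ $t$,
\[
\Lambda_t^{1/2}
=\Bigl\|\sum_{i\in[p]}
\frac{\mathbf 1_{\{i\in\mathcal B_\omega\}}-\pi_i}{\pi_i}\,
\bff_{i,t}(\bfx_t)\Bigr\|_\omega
\le\frac{v_t}{2\pi_{\min}},
\qquad\text{and so}\qquad
\|\Lambda\|_{L^1(0,T)}^{1/2}\le\frac{\sqrt T\,e^{LT}v_0}{2\pi_{\min}} .
\]
The constant $\mathsf S_\star$ contains two factors
$\|\Lambda\|_{L^1(0,T)}^{1/2}$. Bounding one of them gives
$\mathsf S_\star\le\mathsf S/4$, and bounding both gives \eqref{eq:quadratic}.
The last assertion follows because $\lambda$ and $\kappa$ are bounded on
$L^\infty(0,T;\mathsf K)$.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:distribution}}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Fix $(t,\bfx)$. By Liouville's formula,
$\rho_t(\bfx)=\rho_{\rm B}(\bfy_t)e^{z_t}$, where
\[
\dot\bfy_s=-\bfF_{t-s}(\bfy_s),\qquad
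\dot z_s=-\nabla\cdot\bfF_{t-s}(\bfy_s),\qquad
(\bfy_0,z_0)=(\bfx,0),\qquad s\in[0,t].
\]
The same formula holds with hats. These two systems are the full and random
models in $\R^{d+1}$ for the neurons
$(\bfy,z)\mapsto-\bigl(\bff_{i,t-s}(\bfy),\nabla\cdot\bff_{i,t-s}(\bfy)\bigr)$,
with the schedule read backward and a possibly shorter first interval. Their
constants \eqref{eq:constants} are bounded independently of $t$, by
Assumption~\ref{ass:smooth} and the inequality
$|\nabla\cdot\bff_{i,s}|\le d\Lip(\bff_{i,s})$. Remark~\ref{rem:scope},
\eqref{eq:main} and \eqref{eq:quadratic} therefore give
\[
\E\bigl\|(\hat\bfy_t,\hat z_t)-(\bfy_t,z_t)\bigr\|^2
\le C\bigl(1+\|\bfx\|^2\bigr)h .
\]
Moreover, $|z_t|,|\hat z_t|\le dLT$. Being Lipschitz and integrable,
$\rho_{\rm B}$ is bounded. Thus $(\bfy,z)\mapsto\rho_{\rm B}(\bfy)e^z$ is
Lipschitz on $\{|z|\le dLT\}$, and the estimate follows.
\end{proof}

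\subsection*{Proofs of Section~\ref{ss:training}}

\begin{proof}[Proof of Corollary~\ref{cor:training}]
The control penalty cancels in $\hat J_h-J$, and it is enough to treat one
input. Below, $C$ is independent of $h$, of time and of
$\vartheta\in\mathcal U$. By \eqref{eq:growth} and Lemma~\ref{lem:gronwall}, all
full and random trajectories stay in a fixed ball and have speed at most $C$.
The losses are Lipschitz on this ball, so the first estimate follows from
Theorem~\ref{th:main}, Corollary~\ref{cor:constant} and the triangle inequality
for $\|\cdot\|_\omega$.

For the second, let $\bfb_t\coloneqq\E\hat\bfx_t-\bfx_t$. If $\varphi$ has a
bounded Lipschitz derivative on the ball, then Taylor's formula at $\bfx_t$
and Theorem~\ref{th:main} give
\begin{equation}\label{eq:taylor}
\|\E\varphi(\hat\bfx_t)-\varphi(\bfx_t)\|\le C\bigl(\|\bfb_t\|+h\bigr),
\end{equation}
where $C$ depends on $\varphi$ only through these two bounds. For
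$s\in[t_{k-1},t_k)$, the state $\hat\bfx_{t_{k-1}}$ is independent of
$\omega_k$, so $\E(\hat\bfF_s-\bfF_s)(\hat\bfx_{t_{k-1}})=0$. Since
$\|\hat\bfx_s-\hat\bfx_{t_{k-1}}\|\le Ch$ and $\Lip(\hat\bfF_s-\bfF_s)\le2L$, it
follows that $\|\E(\hat\bfF_s-\bfF_s)(\hat\bfx_s)\|\le Ch$ for a.e.\ $s$.
Assumption~\ref{ass:smooth} allows $\varphi=\bfF_s$ in \eqref{eq:taylor}, whence
\[
\|\bfb_t\|
\le\int_0^t\bigl\|\E\hat\bfF_s(\hat\bfx_s)-\bfF_s(\bfx_s)\bigr\|\diff s
\le C\int_0^t\bigl(\|\bfb_s\|+h\bigr)\diff s .
\]
Lemma~\ref{lem:gronwall} yields $\|\bfb_t\|\le Ch$. Taking $\varphi=g_m$ and
$\varphi=\ell_m$ in \eqref{eq:taylor} completes the proof.
\end{proof}

\end{document}
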